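# Independent Component Analysis under Group-Wise Stationary Noise When the Groups Are Not Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pfister, Weichwald, Bühlmann and Schölkopf (2019) gave second-order conditions under which a square mixing matrix is identifiable when the noise is stationary within known groups of observations. We replace their conditions by a criterion that is necessary and sufficient and does not require the groups to be known. It allows arbitrary time dependence, several superposed group structures and, for strictly stationary noise, distributions without moments. With $m$ unknown groups, identifiability under every admissible noise takes exactly $2m+1$ time points at second order and $2m$ at higher orders, for generic sources. We also give a sharp sufficient condition for mixtures with more sources than sensors. Finally, when only one sequence of short blocks of independent observations is available, we show that consistent estimation is possible if and only if the blocks have length at least $2m$.

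## 1 Introduction

Multivariate recordings are often easier to interpret after they have been separated into components that vary independently. Independent component analysis (ICA) seeks such a separation for linear mixtures. In practice the sensors also pick up noise, which may be dependent across both sensors and time. This leads to the model

$$X_t=AS_t+H_t,\qquad t\in[n]=\{1,\dots,n\},\tag{1}$$

with mixing matrix $A$, independent sources $S$ and hidden confounding $H$.

The coroICA method of Pfister et al. (2019) assumes that $H$ is weakly stationary within each group of a given partition of $[n]$. Their Theorem 1 states that an invertible $A$ is unique, up to the order and scale of its columns, if the within-group changes of the source variances are nonzero and pairwise non-collinear. The same conclusion holds if the changes of the autocovariances have this property. The proof subtracts covariance matrices within a group, so it compares only models that share the partition.

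The partition is known when it indexes subjects or sessions. It is not known when a hidden noise source is switched on and off at unrecorded times. A competing model can then regroup the observations and attribute the changes of the sources to the noise. We determine exactly when this is possible.

### 1.1 Relation to Existing Work

#### 1.1.1 Noisy ICA Models

Noise-free identifiability was established by Comon (1994) and Eriksson and Koivunen (2004). Wang and Seigal (2024) treat overcomplete mixtures with one Gaussian source, and Forré (2026) treats additive dependent Gaussian noise. Noise of unknown law can be removed, under tail conditions on the signal, if it has independent blocks of coordinates (Gassiat et al., 2022) or is independent and identically distributed over time (Hälvä et al., 2021). We assume neither. The idea of cancelling stationary noise by subtracting the statistics of two known time windows already appears in Deville et al. (2004).

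#### 1.1.2 ICA Based on Joint Diagonalization

Afsari (2008) and Kleinsteuber and Shen (2013) characterize when a given family of matrices has a unique joint diagonalizer. Rothenhäusler et al. (2015) obtain a necessary and sufficient condition for their covariance equations when the confounding is the same in all environments. In noise-free models, Lewis (2021) dispenses with known variance regimes, while Adalı et al. (2014) and Ogawa and Matsumoto (2026) combine second-order and higher-order information.

For more sources than sensors, covariance matrices give uniqueness for generic mixing matrices (Domanov and De Lathauwer, 2015). Theorem 4 below is of a different kind, since it covers every matrix of a given Kruskal rank.

#### 1.1.3 Procedures for Grouped Data

Recent models for several contexts or domains (Wang et al., 2026; Xu et al., 2026) take the labels as given and contain no arbitrary additive confounder. To our knowledge, no earlier identifiability theorem allows arbitrary confounding that changes between unknown groups. Table 1 compares the closest results.

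| Result | Noise | Changes in the noise | Condition |
|---|---|---|---|
| Rothenhäusler et al. (2015) | fixed covariance | none | exact for covariances |
| Pfister et al. (2019) | weakly stationary | between known groups | sufficient |
| Hälvä et al. (2021) | i.i.d. over time | none | sufficient |
| Theorem 1 | stationary to any given order | between known or unknown groups | exact for the full law |

*Table 1. Identifiability results under noise of unknown distribution.*

### 1.2 Our Contribution

- We characterize the sources for which $A$ is identifiable under every admissible noise (Theorem 1). The characterization contains the theorem of Pfister et al. and is strictly stronger even for known groups.
- We find the exact number of time points needed with unknown groups (Theorem 2), and show that generic noise needs fewer (Proposition 3).
- We allow any number of sources, under a condition whose threshold cannot be lowered (Theorem 4).
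- We find the exact block length needed for estimation from one realization (Theorem 5).

## 2 Methodology

Let $d,p\ge2$, and let $A\in\mathbb R^{d\times p}$ have nonzero, pairwise non-collinear columns $a_1,\dots,a_p$. In (1), the source processes $S^1,\dots,S^p$ and the process $H$ are mutually independent. Each may be dependent over time. Two matrices are *equivalent* if they differ by a permutation and rescaling of columns.

Fix an *order* $r\in\{2,3,\dots\}\cup\{\infty\}$. If $r<\infty$, all random variables are assumed to have finite $r$th moments. If $r=\infty$, no moments are assumed.

A *window* is a nonempty subset of $[n]$, not necessarily an interval. Two windows have the same *shape* if one is a translate of the other. We regard a process $Z$ as a matrix with $n$ columns and write $Z_I$ for its columns in $I$, in increasing order.

Let $G$ be a partition of $[n]$ into groups. We call $Z$ *$G$-stationary* if $Z_I$ and $Z_J$ have the same moments up to order $r$ whenever $I$ and $J$ have the same shape and lie in the same group. For $r=\infty$ we require instead that they have the same law. Thus $r=2$ means weak stationarity and $r=\infty$ means strict stationarity.

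A *grouping* is a nonempty finite list $\mathcal G=(G_1,\dots,G_L)$ of partitions. Its *rank* is the dimension of the subspace of $\mathbb R^n$ spanned by the indicators of all its groups.

**Assumption 1 (superposed group-wise stationary confounding).** The process $H$ is a sum of $L$ independent processes, of which the $l$th is $G_l$-stationary. We call such a process a *$\mathcal G$-noise*.

Prior knowledge about the groups is described by a family $\mathfrak F$ of groupings that contains $\mathcal G$. The setting of Pfister et al. is $r=2$, $L=1$, $p=d$ and $\mathfrak F=\{\mathcal G\}$.

**Contrasts.** Let $\mathcal G'\in\mathfrak F$ be a competing grouping. A *contrast* is a real function $c$ on the windows of one shape such that, for every partition $G$ listed in $\mathcal G$ or $\mathcal G'$,

$$c(I)=0\ \text{ if $I$ meets two groups of }G,\qquad \sum_{I\subseteq g}c(I)=0\ \text{ for all }g\in G.\tag{2}$$

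The contrasts on windows of size one form a subspace $C(\mathcal G')\subseteq\mathbb R^n$.

**Change signals.** For $r=\infty$, let $\psi_Z$ be the germ at $u=0$ of $\log\mathbb E\,e^{i\langle u,Z\rangle}$. For $r<\infty$, let $\psi_Z$ be the Taylor polynomial of degree $r$ of this germ. The change of source $j$ along $c$ is

$$\Delta_j^c(v)=\sum_I c(I)\,\psi_{S^j_I}(v).$$

Define the *degree of change* by

$$\delta_j(\mathcal G')=\sup_c\,\deg\Delta_j^c,$$

where the zero function has degree $0$ and a non-polynomial germ has degree $\infty$.

If $\delta_j(\mathcal G')<\infty$, write the quadratic part of $\Delta_j^c$ as $-\frac12v^\top Q_j^cv$ with $Q_j^c$ symmetric. This matrix is real because $\psi_Z(-u)=\overline{\psi_Z(u)}$. Let $z_j(\mathcal G')$ be the list of all entries of the $Q_j^c$, over all contrasts $c$. When the variances are finite,

$$Q_j^c=\sum_Ic(I)\operatorname{Cov}(S^j_I).\tag{3}$$

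### 2.1 Motivating Examples

**Example 1 (crossed partitions).** Let the true groups be $\{1,2\},\{3,4\}$ and the competing groups be $\{1,3\},\{2,4\}$. No difference of two covariance matrices cancels both noises, but the contrast $(1,-1,-1,1)$ does. For any two partitions, regard each time point as an edge joining its two groups. Then $C(\mathcal G')$ is spanned by the alternating sums around cycles, as in a two-way fixed-effects layout. Working only inside the intersections of groups would not suffice for Theorem 2, because there can be $m^2$ of them.

**Example 2 (switched noise sources).** A room contains $L$ independent stationary noise sources, each switched on and off at unknown times. Each defines a partition into at most two groups, so the grouping has rank at most $L+1$. By Theorem 2, $n=2L+3$ time points suffice for generic source variances. For $L\ge4$ this includes recordings in which no two time points have the same noise distribution.

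### 2.2 Identifiability

Fix $A$, $S$ and $\mathcal G$. A pair $(B,\mathcal G')$ is *confusable* with them if there are a $\mathcal G$-noise $H$, sources $S'$ and a $\mathcal G'$-noise $H'$ such that $AS+H$ and $BS'+H'$ have the same law as processes. Both models must satisfy the independence requirements above. No condition is placed on how $S'$ changes.

We call $A$ *identifiable* in a class of matrices if $B$ is equivalent to $A$ for every confusable pair with $B$ in the class and $\mathcal G'\in\mathfrak F$. As in Pfister et al., uniqueness is therefore required whatever the admissible noise. Until Theorem 4, we take $p=d$ and the class of invertible matrices.

**Assumption 2 (distinguishable changes).** For every $\mathcal G'\in\mathfrak F$:

(i) $\delta_j(\mathcal G')\ge2$ for all $j$;

(ii) the lists $z_j(\mathcal G')$ of the sources with $\delta_j(\mathcal G')=2$ are pairwise non-collinear.

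**Theorem 1 (exact identifiability criterion).** *Let $A$ be invertible. For every order $r$, grouping $\mathcal G$ and family $\mathfrak F\ni\mathcal G$, the matrix $A$ is identifiable if and only if Assumption 2 holds.*

*Proof.* See Supplement A. ∎

To recover the theorem of Pfister et al., take $r=2$ and one known partition. Use the differences of the indicators of $\{l\}$ and $\{k\}$, or of $\{l-\tau,l\}$ and $\{k-\tau,k\}$, within a group. (Their cancellation of the noise also needs the lagged indices to lie in that group.) By (3), their vectors of changes are sublists of the $z_j$, so either of their conditions implies Assumption 2.

The converse fails. Let one source be white with changing variance, and let a second have constant variance and changing autocorrelation. Both of their conditions fail, while Assumption 2 holds. For $r\ge3$, a within-group change in the third cumulant of each source is also enough, even if all covariances are stationary.

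We next count the time points needed when only a bound on the rank is known. A property holds for *generic* values if it holds outside a proper real algebraic subset.

**Theorem 2 (number of time points).** *Let $A$ be invertible and let $\mathcal G$ have rank $m$. Let $\mathfrak F$ be any family of groupings of rank at most $m$ that contains $\mathcal G$ and all partitions into at most $m$ intervals.*

*(a) If $n\ge2m+1$, then $A$ is identifiable whenever the variances of the $S_t^j$ are finite and generic.*

*(b) If $n\ge2m$ and $s$ is an integer with $3\le s\le r$, then $A$ is identifiable whenever the $S_t^j$ have finite $s$th moments and generic $s$th cumulants.*

*(c) If $n\le2m-1$, or if $n=2m$ and $r=2$, then $A$ is not identifiable for any sources.*

*Proof.* See Supplement B.1. ∎

The thresholds are not lowered by time dependence in the sources, or by knowing that the groups are intervals. They can be lowered by excluding exceptional noises.

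**Proposition 3 (generic noise).** *Let $r=2$, let $A$ be invertible, and let $\mathcal G$ be one partition with $m\le n-3$ groups. Suppose the source variances and the $m$ noise covariance matrices are jointly generic. Then every model with the same law, an invertible mixing matrix and one partition into at most $m$ groups has the true partition and a mixing matrix equivalent to $A$.*

*Proof.* See Supplement B.2. ∎

Changes of higher degree allow more sources than sensors. For $2\le\kappa\le\min(d,p)$, let $\mathcal A_\kappa$ be the class of $d\times p$ matrices in which every $\kappa$ columns are linearly independent. Put

$$s_*=\left\lceil\frac{2p-1}{\kappa-1}\right\rceil\ge3.$$

**Theorem 4 (overcomplete mixtures).** *If $A\in\mathcal A_\kappa$ and $\delta_j(\mathcal G')\ge s_*$ for all $j$ and all $\mathcal G'\in\mathfrak F$, then $A$ is identifiable in $\mathcal A_\kappa$.*

*The bound is sharp. If $r\ge s_*-1$ and $C(\mathcal G')\ne\{0\}$ for all $\mathcal G'\in\mathfrak F$, there are sources with all $\delta_j(\mathcal G')=s_*-1$ and a matrix $A\in\mathcal A_\kappa$ that is not identifiable in $\mathcal A_\kappa$.*

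*Proof.* See Supplement B.3. ∎

The number $s_*$ is the tensor order in the Kruskal-type bound of Sidiropoulos and Bro (2000), which Derksen (2013) showed to be sharp for tensors. Here no cumulant tensor needs to exist, and different sources may change at different orders and times.

For instance, let $r=\infty$ and let $S_t^j$ be symmetric $\alpha$-stable with $\alpha<2$ and scale $\lambda_{jt}$. For $c\in C(\mathcal G')$ we have $\Delta_j^c(v)=-|v|^\alpha\sum_tc(t)\lambda_{jt}^\alpha$. With $\mathfrak F$ as in Theorem 2 and $n\ge2m$, all degrees are infinite for almost all scales. Two sensors then identify the mixing matrix of any number of sources.

### 2.3 Estimation

The preceding results concern the law of $X$. To estimate $A$ from one realization, let each index $t$ stand for a block of $N$ observations $X_{t,1},\dots,X_{t,N}$. We keep $N$ fixed and let $n\to\infty$, so the covariance of an individual block is never estimated accurately.

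**Assumption 3 (short blocks).** The $X_{t,k}$ are independent and centered, with uniformly bounded fourth moments, and

$$\operatorname{Cov}(X_{t,k})=A\operatorname{diag}(\sigma_t)A^\top+\Gamma_{g(t)}.$$

Here $A$ is invertible, $\sigma_t\in\mathbb R^d$ lists the source variances, and $g:\mathbb N\to[m]$ is arbitrary and unknown. Moreover, for some $\beta>0$ and all large $n$, no slab $\{x:|\theta^\top x-\alpha|\le\beta\}$ with $\|\theta\|=1$ and $\alpha\in\mathbb R$ contains more than $n/(2m^2)$ of the points $\sigma_1,\dots,\sigma_n$.

The covariance of two correctly unmixed components takes at most $m$ values across blocks. This can be tested without assigning blocks to groups. For $w,w'\in\mathbb R^d$ and $\xi\in\mathbb R^m$, put $Y_{t,k}=(w^\top X_{t,k})(w'^\top X_{t,k})$ and

$$T_n(w,w',\xi)=\frac1n\sum_{t=1}^n\prod_{a=1}^m(Y_{t,2a-1}-\xi_a)(Y_{t,2a}-\xi_a).$$

Among matrices with unit rows $w_1^\top,\dots,w_d^\top$, let $\widehat V$ be a measurable minimizer of

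$$\sum_{k<l}\ \min_{\|\xi\|_\infty\le\log n}T_n(w_k,w_l,\xi).$$

**Theorem 5 (block length).** *If $N\ge2m$ and Assumption 3 holds, then after a permutation and rescaling of rows,*

$$\widehat VA=\operatorname{Id}+O_P\big(n^{-1/(4m)}\log n\big).$$

*If $N\le2m-1$, no estimator of $A$ up to equivalence is consistent for all models satisfying Assumption 3.*

*Proof.* See Supplement C. ∎

The use of $2m$ moments to detect $m$ support points comes from the theory of finite mixtures (Lindsay, 1989; Vandermeulen and Scott, 2019).

## 3 Causal Perspective

Consider the structural model $X_t=\Theta X_t+S_t+H_t$, where $\Theta$ is the coefficient matrix of an acyclic graph and $H$ is a $\mathcal G$-noise. It has the form (1) with $A=(\operatorname{Id}-\Theta)^{-1}$ and the $\mathcal G$-noise $AH$. Under Assumption 2, Theorem 1 determines $\operatorname{Id}-\Theta$ up to the order and scale of its rows. Acyclicity and the unit diagonal remove this ambiguity (Shimizu et al., 2006). The causal coefficients are therefore identifiable even when the hidden confounders are themselves intervened on at unknown times.

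## 4 Conclusion

Identifiability under group-wise stationary confounding is decided by those changes of the sources that neither the true nor a competing grouping can absorb. For square mixtures, only two obstructions exist: a source whose change is at most linear, and two sources with proportional quadratic changes and no change of higher degree.

The negative statements in Section 2.2 concern identifiability under every admissible noise. A particular noise can be more favorable, as Proposition 3 shows. The estimator assumes independent observations, and we do not claim that its rate is optimal or that it can be computed efficiently.

# Supplementary Material

## A Identifiability Proof

The proof uses several classical devices. Lemma 6 is the local argument behind the Wiener–Lévy theorem. Lemma 7 uses Fejér's compactly supported characteristic function, and is related to Gol'dberg's (1973) work on quotients of characteristic functions. Lemma 8 is a version of the Darmois–Skitovich argument (Kagan et al., 1973). Proposition 9 uses the anchored analysis-of-variance decomposition.

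### A.1 Auxiliary Results

Call a polynomial $f$ *Hermitian* if $f(0)=0$ and $f(-u)=\overline{f(u)}$. On each Euclidean space we define a real vector space $\mathcal W$.

- For $r<\infty$, it consists of the Hermitian polynomials of degree at most $r$.
- For $r=\infty$, it consists of the germs at $0$ of the transforms $\widehat\mu(u)=\int e^{i\langle u,x\rangle}d\mu(x)$, where $\mu$ is a finite real signed measure of total mass zero.

These spaces are closed under linear substitutions.

**Lemma 6.** *Near $0$, every Hermitian polynomial equals $\widehat\mu$ for a measure $\mu$ of mass zero with a real Schwartz density. Moreover, $\psi_Z\in\mathcal W$ for every random vector $Z$.*

*Proof.* Multiply the polynomial by a smooth, even, real cutoff that equals one near $0$, and take the inverse Fourier transform. This proves the first claim. The second claim is immediate for $r<\infty$.

Let $r=\infty$ and $Z\in\mathbb R^e$. Choose a real Schwartz function $k$ with $\widehat k=1$ near $0$, and put $k_R(x)=R^{-e}k(x/R)$. The measure $\lambda=\operatorname{law}(Z)*k_R-k_R$ has mass zero. Its total variation is at most $\mathbb E\|k(\cdot-Z/R)-k\|_1$, which is less than one for large $R$ by dominated convergence. The series

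$$\mu=\sum_{q\ge1}\frac{(-1)^{q+1}}{q}\lambda^{*q}$$

then converges in total variation and has mass zero. Near $0$ we have $\widehat\mu=\log(1+\widehat\lambda)=\psi_Z$. ∎

For a function $f$ of a matrix with $n$ columns, let $f_I$ be the function of the columns in $I$ obtained by setting the other columns to zero. Thus $(\psi_Z)_I=\psi_{Z_I}$. Call $f$ *$G$-invariant* if $f_I=f_J$ whenever $I$ and $J$ have the same shape and lie in the same group of $G$.

A process is *exchangeable* if its law is invariant under permutations of the columns. It is then $G$-stationary for every $G$. For $r=\infty$, let $D_\varepsilon$ be the exchangeable process whose entries are independent with characteristic function $(1-|u|/\varepsilon)_+$.

**Lemma 7.** *For every $f\in\mathcal W$ on $\mathbb R^{e\times n}$, there are a process $Z$ and an exchangeable process $E$ with $\psi_Z=f+\psi_E$. If $f$ is $G$-invariant, $Z$ can be chosen $G$-stationary.*

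*Proof.* Write $f=\widehat\mu$ near $0$, using Lemma 6 if $r<\infty$. Let $\nu$ be the sum of the images of $|\mu|$ under all permutations of the columns. Both $\nu$ and $\nu+\mu$ are finite nonnegative measures. Let $E$ and $Z$ be compound Poisson with these respective jump measures. Then $E$ is exchangeable. Since $\mu$ has mass zero, the characteristic function of $Z$ is $e^{\widehat\mu}$ times that of $E$.

If $r<\infty$, both processes have all moments. If $f$ is $G$-invariant, then so is $\psi_Z$, and this is $G$-stationarity.

If $r=\infty$ and $f$ is $G$-invariant, choose $\varepsilon$ so that the finitely many identities $\widehat\mu_I=\widehat\mu_J$ hold on the cube $\|u\|_\infty<\varepsilon$. Add an independent $D_\varepsilon$ to each of $Z$ and $E$. The characteristic functions of $Z_I$ and $Z_J$ now agree inside the cube and vanish outside it. ∎

**Lemma 8.** *Let $h_0,\dots,h_q$ be continuous near $0\in\mathbb R^\ell$, and suppose that $\sum_kh_k(U^\top w_k)=0$ for all small $U\in\mathbb R^{d\times\ell}$. If $w_1,\dots,w_q$ are covered by $s\ge1$ linear hyperplanes that do not contain $w_0$, then $h_0$ is a polynomial of degree less than $s$ near $0$.*

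*Proof.* Choose normals $y_1,\dots,y_s$ to the hyperplanes with $y_b^\top w_0=1$, and let $t_1,\dots,t_s\in[\ell]$. Differentiate the identity, in the sense of distributions, in the directions $y_1e_{t_1}^\top,\dots,y_se_{t_s}^\top$. Each term with $k\ge1$ is constant in one of these directions and disappears. Since $U\mapsto U^\top w_0$ is onto, we obtain $\partial_{t_1}\cdots\partial_{t_s}h_0=0$ near $0$. This holds for all choices of indices. ∎

In particular, $h_0$ is a polynomial if $w_0\neq0$ and no other $w_k$ is collinear with $w_0$, because we may use one hyperplane for each vector.

### A.2 Reduction to Contrasts

For a matrix $B$ with columns $b_k$, a *$B$-ridge sum* is a function $U\mapsto\sum_kh_k(U^\top b_k)$ with all $h_k\in\mathcal W$. The next statement holds for any numbers of columns of $A$ and $B$.

**Proposition 9.** *The pair $(B,\mathcal G')$ is confusable if and only if, for every contrast $c$, there are $h_k^c\in\mathcal W$ with*

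$$\sum_j\Delta_j^c(U^\top a_j)=\sum_kh_k^c(U^\top b_k).\tag{4}$$

*Proof.* Suppose that $AS+H$ and $BS'+H'$ have the same law. By independence, for every window $I$,

$$\sum_j\psi_{S_I^j}(U^\top a_j)+\psi_{H_I}(U)=\sum_k\psi_{S_I'^k}(U^\top b_k)+\psi_{H_I'}(U).$$

Multiply by $c(I)$ and sum over $I$. By (2), every summand of either noise cancels. Together with Lemma 6 this gives (4).

For the converse, put $F=\psi_{AS}$. Condition (4) says that $\sum_Ic(I)F_I$ is a $B$-ridge sum for every contrast $c$. Sums over $G$ below run over the entries of both lists $\mathcal G$ and $\mathcal G'$, with repeated partitions counted separately.

*Step 1: decomposing $F$.* For a function $f$ of $\ell$ columns, define

$$\Pi f(U)=\sum_{J\subseteq[\ell]}(-1)^{\ell-|J|}f(U^{[J]}),$$

where $U^{[J]}$ is $U$ with the columns outside $J$ set to zero. The function $\Pi f$ vanishes whenever some column is zero. The operator $\Pi$ is linear and preserves both $\mathcal W$ and $B$-ridge sums. Since $F(0)=0$, Möbius inversion gives

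$$F(U)=\sum_I(\Pi F_I)(U_I),$$

where $I$ runs over all windows.

Fix a shape. Call two of its windows *$G$-related* if they are equal or lie in the same group of $G$. By (2), the contrasts form the orthogonal complement of the indicators of the classes of these relations. Let $P$ be the orthogonal projector onto the contrasts. Every row of $P$ is a contrast, and every column of $\operatorname{Id}-P$ is a linear combination of class indicators. We can therefore write

$$\operatorname{Id}=P+\sum_GP_G$$

with real matrices $P_G$ whose columns are constant on $G$-related windows.

Do this for every shape. With $I$ running over all windows and $J$ over the windows of the same shape as $I$, put

$$R(U)=\sum_{I,J}P(I,J)\,(\Pi F_J)(U_I),\qquad F^G(U)=\sum_{I,J}P_G(I,J)\,(\Pi F_J)(U_I).$$

These functions belong to $\mathcal W$, and

$$F=R+\sum_GF^G.\tag{5}$$

Since the rows of $P$ are contrasts, $R$ is a $B$-ridge sum. Write $R(U)=\sum_k\chi_k(U^\top b_k)$.

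Each $F^G$ is $G$-invariant. Indeed, let a window $K$ and its translate $K+\tau$ lie in the same group. Only the terms with $I\subseteq K$ survive in $(F^G)_K$, and only their translates survive in $(F^G)_{K+\tau}$. For these terms, $P_G(I,J)=P_G(I+\tau,J)$.

*Step 2: constructing the processes.* Apply Lemma 7 to each $\chi_k$ to obtain scalar processes $S'^k$ and $E^k$. Apply it to $-F^G$ for $G$ in $\mathcal G$, and to $F^G$ for $G$ in $\mathcal G'$, to obtain $G$-stationary processes $Z^G$ and exchangeable processes $E^G$. Take all these processes independent of each other and of $S$. Define

$$Y=AS+\sum_{G\in\mathcal G}Z^G+\sum_{G\in\mathcal G'}E^G+\sum_kb_kE^k,$$

$$Y'=BS'+\sum_{G\in\mathcal G'}Z^G+\sum_{G\in\mathcal G}E^G.$$

Exchangeable terms can be merged into the first summand of a noise. Hence $Y$ has a $\mathcal G$-noise and $Y'$ has a $\mathcal G'$-noise. By (5), $\psi_Y=\psi_{Y'}$.

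*Step 3: obtaining equal laws.* If $r=\infty$, the characteristic functions of $Y$ and $Y'$ agree near $0$. Adding an independent $D_\varepsilon$ to each noise, with $\varepsilon$ small, makes them agree everywhere.

If $r<\infty$, Lemma 7 gives a process $Z$ with $\psi_Z=-\psi_Y+\psi_E$ and $E$ exchangeable. Take $Y$, $Y'$ and $Z$ independent, together with their constituents. Both $Y'+Z$ and $Y+Z$ have the moments of $E$ up to order $r$, so they are $G$-stationary for every $G$. Add the first to the noise of $Y$ and the second to the noise of $Y'$. Both models then produce $Y+Y'+Z$. ∎

### A.3 Proof of Theorem 1

*Sufficiency.* Let $(B,\mathcal G')$ be confusable with $B$ invertible, so that (4) holds. Let $\Lambda$ be the set of indices $j$ for which $a_j$ is collinear with no column of $B$. Suppose that $\Lambda\ne\emptyset$. Reorder and rescale $B$ so that $b_j=a_j$ for $j\notin\Lambda$, and put $M=B^{-1}A$.

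For $j\in\Lambda$, column $j$ of $M$ has at least two nonzero entries, say in rows $k$ and $k'$. Consider the three hyperplanes spanned by

- the columns of $A$ other than $a_j$,
- the columns of $B$ other than $b_k$,
- the columns of $B$ other than $b_{k'}$.

They miss $a_j$ and cover all other vectors in (4). Lemma 8 gives $\delta_j(\mathcal G')\le2$. By Assumption 2, the lists $z_j=z_j(\mathcal G')$ with $j\in\Lambda$ are therefore nonzero and pairwise non-collinear.

Move the terms with $k\notin\Lambda$ to the left side of (4). This gives

$$\sum_jf_j^c(U^\top a_j)=\sum_{k\in\Lambda}h_k^c(U^\top b_k),\qquad f_j^c=\Delta_j^c\ \text{ for }j\in\Lambda.$$

The vectors that occur are now pairwise non-collinear, so all $f_j^c$ and $h_k^c$ in this identity are polynomials by Lemma 8. Let $x_j$ and $y_k$ be their lists of quadratic coefficients, formed in the same way as $z_j$. Put $y_k=0$ for $k\notin\Lambda$.

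Comparing quadratic terms gives, at each position $\omega$ of the lists,

$$\sum_jx_j(\omega)\,a_ja_j^\top=\sum_ky_k(\omega)\,b_kb_k^\top.$$

Equivalently, $M\operatorname{diag}(x(\omega))=\operatorname{diag}(y(\omega))M^{-\top}$. Hence

$$M_{kj}\,z_j=(M^{-\top})_{kj}\,y_k\qquad\text{for all }j\in\Lambda,\ k\in[d].$$

Consider only the columns of $M$ indexed by $\Lambda$. A row $k\notin\Lambda$ has no nonzero entry in them, because $y_k=0$. A row $k\in\Lambda$ has at most one, because the $z_j$ are pairwise non-collinear. These columns thus have at most $|\Lambda|$ nonzero entries in total. But each has at least two, which is a contradiction. So $\Lambda=\emptyset$, and $B$ is equivalent to $A$.

*Necessity.* Suppose Assumption 2 fails for $\mathcal G'$. By Proposition 9, it suffices to find an invertible $B$, not equivalent to $A$, that satisfies (4). For invertible $B$, the linear part of any $\Delta_j^c(U^\top a_j)$ is a $B$-ridge sum, since $a_j$ is a linear combination of the $b_k$.

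If $\delta_j(\mathcal G')\le1$, every $\Delta_j^c$ is linear. Obtain $B$ by replacing $a_j$ with $a_j+a_k$ for some $k\ne j$. Then (4) holds.

Otherwise there are $j\ne k$, both of degree two, with $z_k=\lambda z_j$ for some real $\lambda\ne0$. Choose $\tau\ne0$ with $1+\lambda\tau^2\ne0$. Obtain $B$ by replacing $a_j$ and $a_k$ with

$$b_j=a_j+\lambda\tau a_k,\qquad b_k=a_k-\tau a_j.$$

This matrix is invertible and not equivalent to $A$. Every quadratic form $q$ satisfies

$$q(U^\top a_j)+\lambda q(U^\top a_k)=\frac{q(U^\top b_j)+\lambda q(U^\top b_k)}{1+\lambda\tau^2}.$$

Taking $q$ to be the quadratic part of $\Delta_j^c$ proves (4). ∎

## B Proofs of the Thresholds

### B.1 Proof of Theorem 2

Let $V$ and $V'$ be the spans of the group indicators of $\mathcal G$ and $\mathcal G'$. Then $C(\mathcal G')=(V+V')^\perp$. Both spans contain the constant vector, so

$$\dim C(\mathcal G')\ge n-2m+1.$$

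Only finitely many spaces $C(\mathcal G')$ occur, because there are finitely many indicator vectors.

(a) Each $C(\mathcal G')$ has dimension at least two. For generic variances, the functionals $c\mapsto\sum_tc(t)\operatorname{Var}(S_t^j)$, $j\in[d]$, are pairwise linearly independent on every one of these spaces. By (3), Assumption 2 holds.

(b) Each $C(\mathcal G')$ is nonzero. For generic $s$th cumulants and every $j$, it contains a $c$ for which the $s$th derivative of $\Delta_j^c$ at $0$ is nonzero. Thus all degrees are at least three, and Assumption 2 holds.

(c) The indicators of $\{t,\dots,n\}$, $2\le t\le n$, span $\mathbb R^n/V$. Choose $\min(m-1,n-m)$ of them that are linearly independent modulo $V$. They cut $[n]$ into at most $m$ intervals. For this partition $\mathcal G'$,

$$\dim C(\mathcal G')=\max(0,n-2m+1)\le1.$$

Suppose that $c$ is a nonzero contrast on windows with at least two elements. Place each weight $c(I)$ at the point $\min I$. Since $c$ vanishes on windows that meet two groups, the resulting vector belongs to $C(\mathcal G')$. The same is true with $\max I$. These two vectors are nonzero and their supports start at different points, so they are linearly independent. This contradicts the dimension bound. Thus all nonzero contrasts lie in $C(\mathcal G')$.

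If $n\le2m-1$, all degrees are zero and Assumption 2(i) fails. If $n=2m$ and $r=2$, all degrees are at most two, and the $z_j$ are linear functionals on a single line. So (i) or (ii) fails. In all three parts, Theorem 1 gives the conclusion. ∎

### B.2 Proof of Proposition 3

Multiplying by $A^{-1}$, we may assume $A=\operatorname{Id}$. Then $\operatorname{Cov}(X_t)=\operatorname{diag}(\sigma_t)+\Gamma_g$ for $t\in g\in G$, where $G$ is the true partition.

Let $G'\ne G$ have at most $m$ groups. It cannot refine $G$, so one of its groups meets both some $g_0\in G$ and the complement of $g_0$. The vectors that sum to zero on every group of $G'$ form a space of dimension at least $n-m\ge3$. This space therefore contains linearly independent $c_1,c_2,c_3$ whose sums over $g_0$ are $1,0,0$.

Put $M_a=\sum_tc_a(t)\operatorname{Cov}(X_t)$. In a model with partition $G'$ and mixing matrix $B$, we have $M_a=B\Lambda_aB^\top$ with $\Lambda_a$ diagonal. Consequently

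$$M_1\operatorname{adj}(M_2)M_3=(\det B)^2\,B\Lambda_1\operatorname{adj}(\Lambda_2)\Lambda_3B^\top$$

is symmetric. This is a polynomial condition on the $\sigma_t$ and $\Gamma_g$.

The condition is not an identity, which we may check without positivity constraints. Take $\Gamma_{g_0}=e_1e_2^\top+e_2e_1^\top$ and all other $\Gamma_g=0$. Since the $c_a$ are independent, the $\sigma_t$ can be chosen so that $M_1=\Gamma_{g_0}$, $M_2=\operatorname{Id}$ and $M_3=\operatorname{diag}(1,\dots,d)$. The product is then not symmetric.

Generic parameters thus exclude all of the finitely many $G'\ne G$. For $G'=G$ we have $\dim C(\mathcal G')=n-m\ge2$, and the argument for Theorem 2(a) applies. ∎

### B.3 Proof of Theorem 4

We use the Rado–Horn theorem (Horn, 1955; Rado, 1962): a finite list of vectors can be split into $s$ linearly independent sublists, possibly empty, if every sublist of rank $\rho$ has at most $s\rho$ members.

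Let $(B,\mathcal G')$ be confusable with $B\in\mathcal A_\kappa$. Suppose that $a_j$ is collinear with no column of $B$. List the images in $\mathbb R^d/\mathbb Ra_j$ of the other $p-1$ columns of $A$ and the $p$ columns of $B$. All these images are nonzero. Consider a sublist of rank $\rho\ge1$.

- If $\rho\ge\kappa-1$, it has at most $2p-1\le s_*\rho$ members.
- If $\rho\le\kappa-2$, its vectors together with $a_j$ span a space of dimension $\rho+1<\kappa$. This space contains at most $\rho+1$ columns of each matrix, and one of those of $A$ is $a_j$. The sublist has at most $2\rho+1\le s_*\rho$ members.

The list therefore splits into $s_*$ parts that are independent modulo $a_j$. Each part lies in a hyperplane of $\mathbb R^d$ that misses $a_j$. Lemma 8, applied to (4), gives $\delta_j(\mathcal G')<s_*$, which is a contradiction. So each of the $p$ pairwise non-collinear columns of $A$ occurs in $B$ up to scale, and $B$ is equivalent to $A$.

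For sharpness, put $s=s_*-1$, so that $s(\kappa-1)\le2p-2$. Let

$$\gamma(\tau)=(1,\tau,\dots,\tau^{\kappa-1},0,\dots,0)^\top\in\mathbb R^d,\qquad\lambda_k=\prod_{l\in[2p],\,l\ne k}(k-l)^{-1}.$$

The matrices $A=(\gamma(1),\dots,\gamma(p))$ and $B=(\gamma(p+1),\dots,\gamma(2p))$ are inequivalent members of $\mathcal A_\kappa$. By the divided-difference formula, $\sum_{k=1}^{2p}\lambda_kq(k)=0$ for every polynomial $q$ of degree at most $2p-2$.

Choose $x\in\mathbb R^n$ orthogonal to none of the finitely many spaces $C(\mathcal G')$, and put $f(v)=\sum_tx_t(iv_t)^s$. Lemmas 6 and 7 give independent sources with $\psi_{S^j}=\lambda_jf+\psi_{E^j}$, where $E^j$ is exchangeable.

The weights of a contrast sum to zero. Hence $\Delta_j^c=\lambda_jf^c$ with $f^c=\sum_Ic(I)f_I$, and all degrees equal $s$. The polynomial $\tau\mapsto f^c(U^\top\gamma(\tau))$ has degree at most $2p-2$. Therefore (4) holds with $h_k^c=-\lambda_{p+k}f^c$, and Proposition 9 completes the proof. ∎

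## C Proof of Theorem 5

*Consistency.* The function $T_n$ is a polynomial in $(w,w',\xi)$ with a fixed number of coefficients and degree $2m$ in $\xi$. Each coefficient is an average of $n$ independent variables. These variables have uniformly bounded variances, since each observation enters with degree at most two and distinct observations are independent. By Chebyshev's inequality,

$$\eta_n:=\sup_{\|w\|=\|w'\|=1,\ \|\xi\|_\infty\le\log n}|T_n-\mathbb ET_n|=O_P\big(n^{-1/2}\log^{2m}n\big).$$

Let $\theta$ be the entrywise product of $A^\top w$ and $A^\top w'$. Independence gives

$$\mathbb ET_n(w,w',\xi)=\frac1n\sum_{t=1}^n\prod_{a=1}^m\big(\theta^\top\sigma_t+w^\top\Gamma_{g(t)}w'-\xi_a\big)^2.$$

If $\theta\ne0$, every bracket exceeds $\beta\|\theta\|$ in absolute value unless $\sigma_t$ lies in one of $m^2$ slabs. By Assumption 3, for all large $n$ and all arguments,

$$\mathbb ET_n(w,w',\xi)\ge\tfrac12(\beta\|\theta\|)^{2m}.\tag{6}$$

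For two distinct normalized rows of $A^{-1}$ we have $\theta=0$. The expectation then vanishes at $\xi_a=w^\top\Gamma_aw'$, which is feasible for large $n$. Hence the function $\mathbb ET_n$, evaluated at the empirical minimizer and summed over pairs of rows, is at most $d(d-1)\eta_n$. With $M=\widehat VA$, inequality (6) gives

$$\varepsilon_n:=\max_{j,\ k\ne l}|M_{kj}M_{lj}|=O_P\big(n^{-1/(4m)}\log n\big).$$

Let $c_0$ be the smallest singular value of $A$ divided by $\sqrt d$. Each row $k$ of $M$ has an entry of absolute value at least $c_0$, say in column $\pi(k)$. Every other entry of that column is at most $\varepsilon_n/c_0$ in absolute value. When $\varepsilon_n<c_0^2$, the map $\pi$ is injective and hence a permutation. Dividing row $k$ by $M_{k,\pi(k)}$ and reordering the rows proves the first claim.

*Impossibility.* Let $N\le2m-1$. For $x\in[0,1]$, let

$$\mu_x=(1-x)\,\mathcal N(0,1)+x\,\mathcal N(0,2),$$

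a centered law with variance $1+x$. Gauss quadrature gives a probability measure $\nu$ on $m$ points of $[0,1]$ whose moments up to order $2m-1$ agree with those of the uniform law. Since $\mu_x^{\otimes N}$ is a polynomial of degree $N$ in $x$,

$$\int_0^1\mu_x^{\otimes N}\,dx=\int\mu_x^{\otimes N}\,d\nu(x).\tag{7}$$

For each block, draw independent parameters $x_t^1,\dots,x_t^d$ from the uniform law and $y_t$ from $\nu$. Given the parameters, draw all $S_{t,k}^j\sim\mu_{x_t^j}$ and $\zeta_{t,k}\sim\mu_{y_t}$ independently. Fix an invertible $A$ and consider

$$X=a_1S^1+\sum_{j\ge2}a_jS^j+(a_1+a_2)\zeta,\qquad X'=(a_1+a_2)S^1+\sum_{j\ge2}a_jS^j+a_1\zeta.$$

In each model the last term is the noise, and $y_t$ determines the group of block $t$. The two mixing matrices are invertible and inequivalent.

The vectors $\sigma_t$ are independent and uniform on $[1,2]^d$, and each slab has probability at most $2\beta\sqrt d$. Take $\beta=1/(8m^2\sqrt d)$. By the Glivenko–Cantelli theorem for half-spaces, both models satisfy Assumption 3 for almost every sequence of parameters.

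A consistent estimator would converge in probability to the respective equivalence class, conditionally on almost every such sequence. By dominated convergence it would also do so unconditionally. But by (7), the sequences $S^1$ and $\zeta$ have the same unconditional law. They are independent of each other and of the remaining sources. Hence $X$ and $X'$ have the same unconditional law, which is a contradiction. ∎

## References

T. Adalı, M. Anderson and G.-S. Fu. Diversity in independent component and vector analyses. *IEEE Signal Processing Magazine*, 31, 2014.

B. Afsari. Sensitivity analysis for the problem of matrix joint diagonalization. *SIAM Journal on Matrix Analysis and Applications*, 30, 2008.

P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36, 1994.

H. Derksen. Kruskal's uniqueness inequality is sharp. *Linear Algebra and its Applications*, 438, 2013.

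Y. Deville, M. Benali and F. Abrard. Differential source separation for underdetermined instantaneous or convolutive mixtures: concept and algorithms. *Signal Processing*, 84, 2004.

I. Domanov and L. De Lathauwer. Generic uniqueness conditions for the canonical polyadic decomposition and INDSCAL. *SIAM Journal on Matrix Analysis and Applications*, 36, 2015.

J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11, 2004.

P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

E. Gassiat, S. Le Corff and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50, 2022.

A. A. Gol'dberg. On a problem of Ju. V. Linnik. *Doklady Akademii Nauk SSSR*, 211:31–34, 1973.

H. Hälvä, S. Le Corff, L. Lehéricy, J. So, Y. Zhu, E. Gassiat and A. Hyvärinen. Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*, 2021.

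A. Horn. A characterization of unions of linearly independent sets. *Journal of the London Mathematical Society*, 30, 1955.

A. M. Kagan, Yu. V. Linnik and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

M. Kleinsteuber and H. Shen. Uniqueness analysis of non-unitary matrix joint diagonalization. *IEEE Transactions on Signal Processing*, 61, 2013.

D. J. Lewis. Identifying shocks via time-varying volatility. *Review of Economic Studies*, 88, 2021.

B. G. Lindsay. Moment matrices: applications in mixtures. *Annals of Statistics*, 17, 1989.

T. Ogawa and H. Matsumoto. Identifiability in blind source separation through stabilizer shrinkage: unifying non-Gaussianity and observation diversity. arXiv:2603.16352, 2026.

N. Pfister, S. Weichwald, P. Bühlmann and B. Schölkopf. Robustifying independent component analysis by adjusting for group-wise stationary noise. *Journal of Machine Learning Research*, 20, 2019. arXiv:1806.01094.

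R. Rado. A combinatorial theorem on vector spaces. *Journal of the London Mathematical Society*, 37, 1962.

D. Rothenhäusler, C. Heinze, J. Peters and N. Meinshausen. backShift: learning causal cyclic graphs from unknown shift interventions. *NeurIPS*, 2015.

S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7, 2006.

N. D. Sidiropoulos and R. Bro. On the uniqueness of multilinear decomposition of N-way arrays. *Journal of Chemometrics*, 14, 2000.

R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2019.

K. Wang and A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709, 2024.

K. Wang, S. Bhate, J. M. Pereira, J. Kileel, M. Figlerowicz and A. Seigal. Multi-context principal component analysis. arXiv:2601.15239, 2026.

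D. Xu, L. Parkkonen, S. Magliacane and A. Hyvärinen. Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330, 2026.
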